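# The Exact Remainder in the Pointwise Bahadur Representation of Local M-Estimators with Lipschitz Score Under Polynomial α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local polynomial M-estimator of $m(x)=\arg\min_a \mathbb E(\rho(a,Y)\mid X=x)$ at a fixed point. The data are stationary in $\mathbb R^d\times\mathbb R^p$ with $\alpha(j)=O(j^{-\theta})$, and $nh_n^d\asymp n^{2\gamma}$ with $0<\gamma<1/2$. We assume a Lipschitz score with $r>2$ moments, standard smoothness conditions, and a bound on pairs of observations near $x$. The critical mixing exponent is
$$\theta_0=\min\{2\gamma/(1-2\gamma),\ 2(r-1)/(r-2)\}.$$
For $\theta>\theta_0$ and a mildly regular kernel, the Bahadur remainder is almost surely of order at most $\log\log n/(nh_n^d)$ plus the squared bias. Under further second-order conditions and negligible bias, we find the almost sure limit set of the normalized remainder. For $\theta<\theta_0$ a power of $n$ is lost in the worst case, and we determine that power.

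*AMS subject classification:* 62G20, 62G05, 60F15.

*Key words and phrases:* Bahadur representation; Law of the iterated logarithm; Local polynomial; Robust estimator; Strong mixing.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R^p$ with strong mixing coefficients $\alpha(j)$. Given a loss $\rho(a,y)$ with score $\psi(a,y)=\partial\rho(a,y)/\partial a$, we want to estimate
$$m(x)=\arg\min_a\mathbb E(\rho(a,Y)\mid X=x)\tag{1.1}$$
at a fixed point $x$. Let $\mu(u)$ be the vector of monomials in $u\in\mathbb R^d$ of degree at most $q$, starting with $1$. Let $M(u)=\mu(u)\otimes I_p$, a matrix with $D$ rows. For a kernel $K$ and a bandwidth $h_n$, the local polynomial M-estimator $\hat\beta_n\in\mathbb R^D$ is obtained by minimizing
$$\sum_{i=1}^nK(U_{n,i})\,\rho\big(M(U_{n,i})^T\beta,Y_i\big),\qquad U_{n,i}=(X_i-x)/h_n.\tag{1.2}$$
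Its target $\beta_n$ is defined by $M(u)^T\beta_n=P(x+h_nu)$, where $P$ is the Taylor polynomial of $m$ at $x$ of degree $q$. For $q=1$ this is $\mathrm{vec}(m(x),h_nm'(x))$. With $N_n=nh_n^d$ and the matrix $H_n$ in (1.4) below, the Bahadur remainder is
$$R_n=\hat\beta_n-\beta_n+H_n^{-1}S_n,\qquad S_n=\frac1{N_n}\sum_{i=1}^nK(U_{n,i})M(U_{n,i})\psi(P(X_i),Y_i).\tag{1.3}$$

For parametric M-estimators with smooth score and independent data, the almost sure order $n^{-1}\log\log n$ goes back to Carroll (1978); see Arcones & Mason (1997) for Bahadur–Kiefer representations in that setting. Hong (2003) treated (1.2) for independent univariate data.

The closest work is Theorem 2.1 of Cheng & De Gooijer (2005). It concerns $q=1$, a Lipschitz score with $r>4$ moments, $\alpha(j)=O(j^{-\theta})$ and $N_n\sim n^{2\gamma}$. Their bound is $R_n=O(\log n/N_n+\varepsilon_n/\sqrt{N_n})$, where $\varepsilon_n$ deteriorates as $p$ and $d$ grow. Among other restrictions, they require $\theta>6/\gamma-6$ and $\theta>(4r+2)/(r-4)$.

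For scalar responses and Lipschitz scores, Kong, Linton & Xia (2010) obtained $O(\log n/N_n)$ uniformly in $x$. Their mixing exponent grows with the number of fitted coefficients. Uniform representations for series estimators are given by Cattaneo, Feng & Shigida (2024) and Luo & Zhou (2026).

In this paper we determine the size of $R_n$ for Lipschitz scores with $r>2$ moments, under Conditions C1–C7 below.

1. If $\theta>\theta_0$, then $R_n=O(\log n/N_n)$ apart from the squared bias, and no term $\varepsilon_n$ appears. Given $\gamma$ and $r$, the threshold does not depend on $d$, $p$ or $q$.
2. If the kernel is also mildly regular, $\log n$ improves to $\log\log n$. With second-order conditions and negligible bias, we identify all limit points of $N_nR_n/\log\log n$. This order is then exact unless the score is degenerate.
3. If $\theta<\theta_0$, the worst-case order, again apart from the squared bias, is $n^{\kappa+o(1)}/N_n$ for an explicit $\kappa>0$.

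For example, with $h_n\asymp n^{-1/(d+4)}$ it suffices that $\theta>4/d$, whereas Cheng and De Gooijer need at least $\theta>3d+6$. Unlike Kong et al. (2010), we do not consider uniformity in $x$ or discontinuous scores.

The main difficulty is that, under polynomial α-mixing, sums have only polynomial tails. A union bound over a net of parameters therefore ties $\theta$ to the dimension, as in Andrews & Pollard (1994). Dedecker, Kroll, Merlevède & Wendler (2026) allow much larger classes, but need geometric mixing. We avoid the union bound by an argument about intersections of random sets.

Section 2 contains the representation and the exact law. Section 3 proves sharpness and gives two examples. The probability inequalities are proved in the Appendix.

Throughout, $G(a,z)=\mathbb E[\psi(m(x)+a,Y)\mid X=z]$, and $G_1,G_2$ are its first two derivatives in $a$. The density of $X$ is $f$, and
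$$H_n=\int K(u)M(u)\,G_1\big(P(x+h_nu)-m(x),\,x+h_nu\big)M(u)^Tf(x+h_nu)\,du.\tag{1.4}$$
We write $I_i(h)=1\{\|X_i-x\|_\infty\le h\}$ and $V_i=\|\psi(P(X_i),Y_i)\|$. The positive constants $c$ and $C$ may change from line to line.

## 2 Main Results and Their Proofs

The basic conditions are the following.

**C1.** $f$ is continuous at $x$, and $f(x)>0$.

**C2.** $K$ is a bounded probability density vanishing outside $[-1,1]^d$.

**C3.** $h_n$ is deterministic and $N_n\asymp n^{2\gamma}$ with $0<\gamma<1/2$. Also, $\alpha(j)=O(j^{-\theta})$ with $\theta>0$.

**C4.** $m$ is continuous and $q$ times differentiable at $x$, and $\mathbb E[\psi(m(z),Y)\mid X=z]=0$ for $z$ near $x$.

**C5.** $\psi(\cdot,y)$ is Lipschitz near $m(x)$, uniformly in $y$. $G_2$ is bounded near $(0,x)$, $G_1$ is continuous at $(0,x)$, and $G_1(0,x)$ is positive definite.

**C6.** For some $r>2$ and all small $h$, $\ \mathbb E\,I_1(h)V_1^r\le Ch^d$.

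**C7.** For all $j\ge1$ and all small $h$, $\ \mathbb E\,I_1(h)I_{1+j}(h)(1+V_1V_{1+j})\le Ch^{2d}$.

Given C1, Conditions C6 and C7 follow from A7 and A10 of Cheng & De Gooijer (2005). Two further conditions are used only where stated.

**C8.** $\int|K(su)-K(u)|^2du\le C|s-1|^{c}$ for $1/2\le s\le2$.

**C9.** (i) There is a bounded measurable $p\times p$ matrix function $\dot\psi$ such that, as $(a,s,z)\to(m(x),0,x)$,
$$\mathbb E\big[\|\psi(a+s,Y)-\psi(a,Y)-\dot\psi(Y)s\|^2\mid X=z\big]=o(\|s\|^2).$$
(ii) $G_2$ is continuous at $(0,x)$. The second moments of $(\psi(m(x),Y),\dot\psi(Y))$ given $X=z$ are finite and continuous at $z=x$.

(iii) C7 holds with $(1+V_1)(1+V_{1+j})$ in place of $1+V_1V_{1+j}$.

Condition C8 covers Hölder continuous kernels and the uniform kernels on a ball or a cube.

Let $b_n=\|\mathbb ES_n\|$. By C4 and C5,
$$b_n\le C\sup_{\|z-x\|_\infty\le h_n}\|m(z)-P(z)\|\to0 .$$
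In particular, $b_n=O(h_n^{q+1})$ if $m$ has bounded derivatives of order $q+1$ near $x$. Also, $H_n$ converges to the positive definite matrix $H=f(x)\big(\int K\mu\mu^T\big)\otimes G_1(0,x)$.

Put $\bar\gamma=1-2\gamma$ and $\theta_*=2(r-1)/(r-2)$, so that $\theta_0=\min\{2\gamma/\bar\gamma,\theta_*\}$. Define
$$\Gamma(\lambda)=\lambda+\min\Big\{-\bar\gamma,\ \Big(1-\frac2r\Big)(\bar\gamma-\lambda\theta)\Big\},\qquad \kappa=\max\Big\{0,\ \max_{0\le\lambda\le1/(\theta+1)}\Gamma(\lambda)\Big\}.\tag{2.1}$$
Since $\Gamma(\lambda)\le\lambda-\bar\gamma$, we have $\kappa<2\gamma$.

Moreover, $\kappa>0$ if and only if $\theta<\theta_0$. Indeed, $\Gamma(\lambda)>0$ forces $\lambda>\bar\gamma$, and such a $\lambda$ is admissible only if $\theta<2\gamma/\bar\gamma$. If $\theta\ge\theta_*$ and $\lambda>\bar\gamma$, then $\Gamma(\lambda)\le(1-2/r)(\bar\gamma-\lambda)<0$. Conversely, if $\theta<\theta_0$, then every $\lambda$ slightly larger than $\bar\gamma$ is admissible and has $\Gamma(\lambda)=\lambda-\bar\gamma$.

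**Theorem 2.1.** *Assume C1–C7, and let*

*(i) $\ell_n=\log n$, if $\theta>\theta_0$; or*

*(ii) $\ell_n=\log\log n$, if $\theta>\theta_0$ and C8 holds; or*

*(iii) $\ell_n=n^{\kappa+\varepsilon}$ with any $\varepsilon>0$, for arbitrary $\theta>0$.*

*There is $\delta_0>0$ such that the following holds almost surely. For all large $n$, (1.2) has a local minimizer in the ball $\|\beta-\beta_n\|<\delta_0$, and uniformly over all stationary points $\hat\beta_n$ in this ball,*
$$\hat\beta_n-\beta_n=-H_n^{-1}S_n+O\Big(\frac{\ell_n}{nh_n^d}+b_n^2\Big).\tag{2.2}$$
*If $\rho(\cdot,y)$ is convex, then for large $n$ these points are exactly the global minimizers.*

*Proof.* Let $\delta_n=(2\ell_n/N_n)^{1/2}$. In case (iii) we may take $\varepsilon<2\gamma-\kappa$, so $\delta_n\to0$ in all cases. The gradient of (1.2) at $\beta_n+t$ is $N_n\Psi_n(t)$, where
$$\Psi_n(t)=\frac1{N_n}\sum_{i=1}^nK(U_{n,i})M(U_{n,i})\psi\big(P(X_i)+M(U_{n,i})^Tt,Y_i\big).$$
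Let $\Delta_n(t)=\Psi_n(t)-S_n-\mathbb E(\Psi_n(t)-S_n)$. By C5 and Taylor's formula, $\mathbb E(\Psi_n(t)-S_n)=H_nt+O(\|t\|^2)$ with a nonrandom constant. Lemma 2.4 below then gives, almost surely and uniformly in $\|t\|\le\delta_0$,
$$\Psi_n(t)=S_n+H_nt+O(\|t\|^2)+O\big(\delta_n(\|t\|+n^{-1})\big),\qquad S_n=O(\delta_n+b_n).\tag{2.3}$$
For $\delta_0$ small and $n$ large it follows that
$$t^T\Psi_n(t)\ge c\|t\|^2-\|t\|\,O(\delta_n+b_n),\qquad\|t\|\le\delta_0 .$$
Thus the radial derivative of (1.2) is positive on the boundary of the ball. The minimum over the closed ball is therefore attained inside it, and in the convex case no minimizer lies outside.

The same inequality shows that every zero $\hat t$ of $\Psi_n$ in the ball is $O(\delta_n+b_n)$. Inserting $\hat t$ in (2.3) gives (2.2). □

Cheng and De Gooijer normalize $S_n$ by $\sum_iK(U_{n,i})$ instead of $N_n$. Theorem 2.1 also holds in that form, with $H_n$ divided by $f_n=h_n^{-d}\mathbb EK(U_{n,1})$. This is because the proof of Lemma 2.4 also gives $N_n^{-1}\sum_iK(U_{n,i})-f_n=O(\delta_n)$.

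To state the exact law, regard
$$\zeta(u,y)=K(u)\big(M(u)\psi(m(x),y),\ M(u)\dot\psi(y)M(u)^T\big)\in\mathbb R^D\times\mathbb R^{D\times D}$$
as a vector. On $[-1,1]^d\times\mathbb R^p$ let $\Pi(du,dy)=f(x)\,du\,\mathbb P(Y\in dy\mid X=x)$. Define
$$\Sigma=\int\zeta\zeta^Td\Pi,\qquad\mathcal E=\{\Sigma^{1/2}w:\|w\|\le1\}=\Big\{\int\zeta v\,d\Pi:\int v^2d\Pi\le1\Big\},$$
$$Q(t)=\frac{f(x)}2\int K(u)M(u)\,G_2(0,x)\big[M(u)^Tt,M(u)^Tt\big]du,$$
and, for $(s,J)\in\mathbb R^D\times\mathbb R^{D\times D}$,
$$\Phi(s,J)=H^{-1}\big(JH^{-1}s-Q(H^{-1}s)\big).$$

**Theorem 2.2.** *Assume C1–C9, $\theta>\theta_0$ and $N_nb_n^2=o(\log\log n)$. Let $\hat\beta_n$ be as in Theorem 2.1. Almost surely, the sequence*
$$\frac{nh_n^d}{2\log\log n}\,R_n$$
*is bounded and its set of limit points is $\Phi(\mathcal E)$. This set differs from $\{0\}$ whenever $\mathbb E(\|\psi(m(x),Y)\|^2\mid X=x)>0$.*

The bias condition allows bandwidths that balance squared bias and variance, since for them $N_nb_n^2=O(1)$.

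*Proof.* Now $\delta_n^2=2\log\log n/N_n$. Put
$$\zeta_{n,i}=K(U_{n,i})\big(M(U_{n,i})\psi(P(X_i),Y_i),\ M(U_{n,i})\dot\psi(Y_i)M(U_{n,i})^T\big),$$
and define $J_n$ by $(S_n-\mathbb ES_n,J_n)=N_n^{-1}\sum_{i\le n}(\zeta_{n,i}-\mathbb E\zeta_{n,i})$.

By Theorem 2.1 and Lemma 2.4, $\hat t=\hat\beta_n-\beta_n$ satisfies $\hat t=-H^{-1}S_n+o(\delta_n)=O(\delta_n)$. By C9(ii),
$$\mathbb E(\Psi_n(t)-S_n)=H_nt+Q(t)+o(\|t\|^2)\qquad\text{as }t\to0,\ n\to\infty.$$
Together with (2.5) below, this turns $\Psi_n(\hat t)=0$ into
$$H_nR_n=-J_n\hat t-Q(\hat t)+o(\delta_n^2).$$
By Lemma 2.5 and $b_n=o(\delta_n)$, the sequence $(S_n,J_n)/\delta_n$ is bounded with limit set $\mathcal E$. Hence $R_n/\delta_n^2=\Phi((S_n,J_n)/\delta_n)+o(1)$. The first claim follows from the continuity of $\Phi$.

Suppose that $\Phi=0$ on $\mathcal E$. By homogeneity, $\Phi=0$ on the linear span of $\mathcal E$. This span contains $\int\zeta\,d\Pi=(0,H)$, because $G(0,x)=0$ and $\mathbb E(\dot\psi(Y)\mid X=x)=G_1(0,x)$. But $\Phi(s,J+H)-\Phi(s,J)=H^{-1}s$. So $s=0$ throughout $\mathcal E$, which means that $\psi(m(x),Y)=0$ almost surely given $X=x$. □

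**Corollary 2.3.** *Assume C1–C7, $\theta>\theta_0$ and $N_nb_n^4\to0$. Suppose that $\Omega(z)=\mathbb E[\psi\psi^T(m(x),Y)\mid X=z]$ is continuous at $x$. Then, in distribution,*
$$\sqrt{N_n}\big(\hat\beta_n-\beta_n+H_n^{-1}\mathbb ES_n\big)\to N\Big(0,\ f(x)H^{-1}\Big[\int K^2\mu\mu^T\otimes\Omega(x)\Big]H^{-1}\Big).$$

*Proof.* Theorem 2.1(i) gives $\sqrt{N_n}R_n\to0$. Apply Lemma A.2 to the linear combinations of $\sqrt{N_n}(S_n-\mathbb ES_n)$. □

It remains to prove the two lemmas used above. Arrays, envelopes, the sum $\nu(g)$ and the norm $\|g\|_2$ are defined at the start of the Appendix.

**Lemma 2.4.** *In each case of Theorem 2.1, for $\delta_0$ small enough, almost surely*
$$\|S_n-\mathbb ES_n\|=O(\delta_n),\qquad\sup_{\|t\|\le\delta_0}\frac{\|\Delta_n(t)\|}{\|t\|+n^{-1}}=O(\delta_n).\tag{2.4}$$
*In case (ii), if C9(i) holds, then also*
$$\sup_{\|t\|\le n^{-\gamma/2}}\frac{\|\Delta_n(t)-J_nt\|}{\|t\|+n^{-1}}=o(\delta_n).\tag{2.5}$$

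*Proof.* Consider the block $2^{k-1}<n\le2^k$, and let $\bar h$ be the largest $h_n$ in it. We use arrays of length $2^k$ with $\pi=\bar h^d$. By C3, $h_n\asymp\bar h$ and $N_n\asymp2^k\pi$ in the block.

Round $t$ towards zero to the lattice $2^{-3k}\mathbb Z^D$. By C5 this changes $\Delta_n(t)$ and $J_nt$ by $O(n^{-2})=o(\delta_n/n)$. So only lattice points need be considered.

Working one coordinate at a time, and writing $U=U_{n,i}$, define
$$g^n_i=1\{i\le n\}K(U)M(U)\psi(P(X_i),Y_i),$$
$$g^{n,t}_i=1\{i\le n\}K(U)M(U)\,\frac{\psi(P(X_i)+M(U)^Tt,Y_i)-\psi(P(X_i),Y_i)}{\|t\|+2^{-k}}.$$
Both classes have at most $2^{Ck}$ elements. By C1 and C5–C7, they have the envelopes $CI_i(\bar h)V_i$ and $CI_i(\bar h)$, respectively. Cases (iii) and (i) of (2.4) now follow from parts (a) and (b) of Lemma A.5 and the Borel–Cantelli lemma in $k$.

For case (ii), let $d_k=|n-n'|/2^k+|h_n-h_{n'}|/\bar h$. We claim that
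$$\|g^n-g^{n'}\|_2\le Cd_k^{\,c},\qquad\|g^{n,t}-g^{n',t'}\|_2\le Cd_k^{\,c}+\frac{C\|t-t'\|}{\|t\|+2^{-k}}.\tag{2.6}$$
To see this, change one factor at a time.

- Changing $1\{i\le n\}$ costs at most $Cd_k^{1/2}$.
- Changing the bandwidth inside $M$ costs at most $Cd_k$. Here the argument of $\psi$ moves by at most $C\|t\|d_k$.
- By C8, $\mathbb E|K(U_{n,1})-K(U_{n',1})|^2\le C\pi d_k^{\,c}$. With an extra factor $V_1^2$, the same bound holds with a smaller $c$, by Hölder's inequality, C6 and the boundedness of $K$.
- The numerator of $g^{n,t}_i$ is Lipschitz in $t$ and vanishes at $0$, which gives the last term of (2.6).

Split the ball into $O(k)$ shells on which $\|t\|+2^{-k}$ varies by at most a factor $2$. By (2.6), both classes have $\varepsilon$-nets of size at most $Ck\varepsilon^{-C}$. Lemma A.5(c) gives (2.4), since its exceptional probabilities are $O(k^{-2})$.

For (2.5), subtract $\dot\psi(Y_i)M(U)^Tt$ in the numerator of $g_i^{n,t}$, and keep only $\|t\|\le n^{-\gamma/2}$. The envelope and (2.6) remain valid. By C9(i), the largest norm in the new class tends to zero. So Lemma A.5(c) applies with every fixed $\sigma>0$, and we let $\sigma\downarrow0$. □

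The next lemma is a compact law of the iterated logarithm; compare Hall (1981) for independent data. Its proof follows the classical subsequence scheme.

**Lemma 2.5.** *Under C1–C9 and $\theta>\theta_0$, the sequence*
$$\Theta_n=(2N_n\log\log n)^{-1/2}\sum_{i\le n}(\zeta_{n,i}-\mathbb E\zeta_{n,i})$$
*is almost surely bounded, with limit set $\mathcal E$.*

*Proof.* By C1, C5 and C9(ii), $h_n^{-d}\mathbb E\zeta_{n,1}\zeta_{n,1}^T\to\Sigma$.

*Upper bound.* Fix a unit vector $v$ and $\sigma>0$. In the $k$th dyadic block consider the arrays
$$g_i^n=(2^k\pi/N_n)^{1/2}1\{i\le n\}v^T\zeta_{n,i}.$$
By C9(iii), $CI_i(\bar h)(1+V_i)$ is an envelope. Also $\|g^n\|_2^2\to v^T\Sigma v$, and the first bound of (2.6) holds for these arrays. So they have a $\sigma$-net whose size is bounded in $k$.

Apply (A.6) to the members of the net, and Lemma A.5(c) to the differences from the nearest member. Outside events with summable probabilities,
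$$\max_n|\nu(g^n)|\le\big((v^T\Sigma v)^{1/2}+C\sigma\big)\sqrt{2\log k}.$$
Hence $\limsup|v^T\Theta_n|\le(v^T\Sigma v)^{1/2}$ almost surely, for all $v$ in a countable dense set. The right side is the support function of $\mathcal E$. So $\Theta_n$ is bounded and its limit points lie in $\mathcal E$.

*Lower bound.* Fix $w$ with $\|w\|<1$, and $\varepsilon>0$. Let $n_k=k^k$ and $a_k=(2\log\log n_k)^{1/2}$. Use arrays of length $n_k$ with $\pi=h_{n_k}^d$. Write $a_k\Theta_{n_k}=T_k'+T_k$, where $T_k'$ collects the terms with $i\le2n_{k-1}$.

The arrays in $T_k'$ have norm $O(k^{-1/2})$. Thus (A.6) with $z=k^{1/4}$ gives $T_k'\to0$ almost surely.

Let $E_k=\{\|T_k/a_k-\Sigma^{1/2}w\|\le2\varepsilon\}$. Apply (A.5) to a fixed smooth bump function dilated by $a_k$. With a standard normal vector $\mathcal N$ and matrices $\Sigma_k\to\Sigma$, we get for large $k$
$$\mathbb P(E_k)+Cn_k^{-c}\ge\mathbb P\big(\|\Sigma_k^{1/2}\mathcal N/a_k-\Sigma^{1/2}w\|\le\varepsilon\big)\ge\mathbb P(\|\mathcal N-a_kw\|\le1)\ge c\,e^{-(a_k\|w\|+1)^2/2}.$$
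Since $a_k^2\sim2\log k$, it follows that $\sum_k\mathbb P(E_k)=\infty$. By mixing,
$$\mathbb P\Big(\bigcap_{k\ge j}E_k^c\Big)\le\prod_{k\ge j}(1-\mathbb P(E_k))+\sum_{k\ge j}\alpha(n_k)=\sum_{k\ge j}\alpha(n_k).$$
The left side is nondecreasing in $j$ and the right side tends to zero. So infinitely many $E_k$ occur almost surely. Taking countably many $w$ and $\varepsilon$ completes the proof. □

## 3 Sharpness and Some Illustrations

We now show that $\theta_0$ and $\kappa$ cannot be lowered, and that C7 cannot be dropped. Take $p=1$, $x=0$ and the smooth, strictly convex loss
$$\rho(a,y)=\int_0^a(s+\chi(s))\,ds-ay,\qquad\chi(s)=\tfrac12\big(\sqrt{1+s^2}-1\big).$$

**Theorem 3.1.** *Fix $d\ge1$, $q\ge0$, $r>2$, and any kernel and bandwidths as in C2 and C3.*

*(a) If $0<\theta<\theta_0$, there is a process satisfying C1–C7, with $m\equiv0$ and $b_n=0$, such that for every choice of minimizers of (1.2),*
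$$\limsup_{n\to\infty}\ (\log n)^5\,n^{-\kappa}N_n\|R_n\|=\infty\quad\text{almost surely.}\tag{3.1}$$

*(b) For every $\theta>0$ there is a process satisfying C1–C6, with bounded $Y$, $m\equiv0$ and $b_n=0$, for which (3.1) holds with $\min\{\gamma,\bar\gamma/\theta\}$ in place of $\kappa$.*

Part (b) shows that Theorem 2.1 of Cheng & De Gooijer (2005) also needs a condition on pairs. Their A10 is not listed in that theorem, but it is assumed in their Lemma 3.2.

*Proof.* **Parameters.** For $k\ge k_0$, with $k_0$ large, let $n_k=2^k$, $\pi_k=h_{n_k}^d$ and $L_k=n_k^\lambda$.

In (a), let $\lambda$ attain the maximum in (2.1), so that $\lambda>\bar\gamma$. Put
$$\omega_k=L_k^{-\theta},\quad v_k=\min\{\pi_k\omega_k^{-1/2},(\pi_k/\omega_k)^{1/r}\},\quad A_k=\max\{1,v_k\},\quad\varrho_k=k^{-2}\min\{1,v_k\}.$$
In (b), put $\lambda=\min\{\gamma,\bar\gamma/\theta\}$, $\omega_k=\pi_k$, $A_k=1$ and $\varrho_k=k^{-2}$.

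In both cases, using $v_k\ge\pi_k$ in (a),
$$\omega_k\le CL_k^{-\theta},\qquad n_k\omega_k\ge L_k,\qquad L_k\varrho_k\ge1,\qquad\omega_k\varrho_kA_k^r\le k^{-2}\pi_k.\tag{3.2}$$
In (a) we also have $\omega_k\varrho_k^2A_k^2\le k^{-4}\pi_k^2$.

Let $\Xi_k=L_k\omega_k\varrho_k^2A_k^2/\pi_k$. Then $\Xi_k\asymp k^{-4}n_k^\kappa$ in (a), and $\Xi_k=k^{-4}n_k^\lambda$ in (b). In both cases $\Xi_k/N_{n_k}\to0$.

**The process.** Take the following independent ingredients.

- For each $k$, a stationary Markov chain $(\xi_{k,i})_i$ on $\{0,1,-1\}$ with marginal probabilities $1-\omega_k,\ \omega_k/2,\ \omega_k/2$. At each step it is redrawn from this law with probability $1/L_k$, and otherwise keeps its value.
- I.i.d. labels $\tau_i$ with $\mathbb P(\tau_i=k)=\varrho_k$ for $k\ge k_0$, and the remaining mass at $0$.
- I.i.d. pairs $(X_i^0,Y_i^0)$, uniform on $[-1,1]^{d+1}$.

Say that $i$ has type $k$ if $\tau_i=k$ and $\xi_{k,i}\ne0$. In that case set
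$$X_i=h_{n_k}X_i^0,\qquad Y_i=A_k\xi_{k,i}+Y_i^0 .$$
Otherwise set $(X_i,Y_i)=(X_i^0,Y_i^0)$. The law of the process is unchanged when all $Y_i$ change sign. Hence $m\equiv0$, $b_n=0$ and $G(a,z)=a+\chi(a)$, so C4 and C5 hold.

The $k$th chain has β-mixing coefficient at most $2\omega_ke^{-j/L_k}$ at lag $j$. These coefficients dominate the α-mixing coefficients and are subadditive over independent components (see Bradley, 2005). Since $L_k$ grows geometrically,
$$\alpha(j)\le\sum_k2\omega_ke^{-j/L_k}\le Cj^{-\theta}.$$

On $[-1,1]^d$ the density of $X$ is a positive constant plus
$$2^{-d}\sum_k\omega_k\varrho_k\pi_k^{-1}1\{\|z\|_\infty\le h_{n_k}\}.$$
The last bound in (3.2) therefore gives C1, and it also gives C6.

Two distinct times both have type $k$ with probability at most $\omega_k\varrho_k^2$. They have types $k\ne l$ with probability $\omega_k\varrho_k\omega_l\varrho_l$. Conditioning on the types shows that the expectation in C7 is at most
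$$Ch^{2d}\Big[\Big(1+\sum_k\frac{\omega_k\varrho_kA_k}{\pi_k}\Big)^2+\sum_k\frac{\omega_k\varrho_k^2A_k^2}{\pi_k^2}\Big].$$
Thus C7 holds in (a).

**A large local average.** Let $n=n_k$ and $K_i=K(X_i/h_n)$. Put $W=A_k\sum_{i\le n}K_i1\{i\text{ has type }k\}$. Then $\mathbb EW=2^{-d}n\omega_k\varrho_kA_k$, and by (3.2)
$$\operatorname{var}W\le CA_k^2\big(n\omega_k\varrho_k+nL_k\omega_k\varrho_k^2\big)\le C(\mathbb EW)^2 .$$

A *run* is an interval between successive redraws of the $k$th chain on which the chain is nonzero. The number $B$ of runs meeting $[1,n]$ has mean at most $2n\omega_k/L_k$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,
$$W\ge\tfrac12\mathbb EW,\qquad B\le Cn\omega_k/L_k,\qquad\sum_{i\le n}K_i\le CN_n.\tag{3.3}$$

Condition on everything except the signs $s_l$ of these runs. This determines whether (3.3) holds. Conditionally, $\sum_iK_iY_i$ is a constant plus $\sum_ls_lW_l$, where $W_l\ge0$ and $\sum_lW_l=W$. On (3.3),
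$$\sum_lW_l^2\ge W^2/B\ge cN_n\Xi_k .$$
By the Paley–Zygmund inequality, $|\sum_ls_lW_l|\ge\frac12(\sum_lW_l^2)^{1/2}$ with conditional probability at least $3/16$. By symmetry, adding a constant to the sum at most halves this probability. With $w_i=K_i/\sum_jK_j$ and $\bar Y=\sum_iw_iY_i$, we conclude that
$$\mathbb P\Big(\sum_iK_i>0,\ \ \bar Y^2\ge c\,\Xi_k/N_n\Big)\ge c.\tag{3.4}$$

**A large remainder.** Let $\hat\beta$ and $\hat\beta'$ be any minimizers for the samples $(X_i,Y_i)$ and $(X_i,-Y_i)$. They exist because the criterion is coercive in the fitted values. Denote the fitted values by $a_i,a_i'$ and the remainders by $R_n,R_n'$. Since $S_n$ is odd in $Y$, we have $R_n+R_n'=\hat\beta+\hat\beta'$.

The estimating equations for the intercept are
$$\sum_iw_i(a_i+\chi(a_i))=\bar Y,\qquad\sum_iw_i(a_i'+\chi(a_i'))=-\bar Y .$$
The function $\chi$ is even and convex, with $0\le\chi(a)\le|a|/2$. The first equation gives $\sum_iw_i|a_i|\ge2|\bar Y|/3$. Adding the two equations and using Jensen's inequality,
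$$C\|R_n+R_n'\|\ge\Big|\sum_iw_i(a_i+a_i')\Big|\ge\sum_iw_i\chi(a_i)\ge\chi(2|\bar Y|/3)\ge c\min\{\bar Y^2,1\}.$$

Let $R_n^*$ be the infimum of $\|R_n\|$ over all minimizers. The two samples have the same law, so (3.4) gives $\mathbb P(R^*_{n_k}\ge c\,\Xi_k/N_{n_k})\ge c$. Hence (3.1) holds for $R_n^*$ with positive probability.

Almost surely, each fixed observation eventually receives weight zero. So this event agrees with a tail event up to a null set. Strong mixing makes the tail σ-field trivial, and the probability is one. □

**Example 3.1.** Take $q=1$ and $h_n\asymp n^{-1/(d+4)}$. Assume C1–C8, and let $m$ have bounded second derivatives near $x$. Then $\theta_0=\min\{4/d,\theta_*\}$, which equals $4/d$ for $d\ge2$ and every $r>2$. Above this threshold,
$$R_n=O\big(n^{-4/(d+4)}\log\log n\big)\quad\text{almost surely.}$$
For $d=2$, the dimension in the simulations of Cheng & De Gooijer (2005), we need $\theta>2$, whereas their Condition A3 needs $\theta>12$. For $d\ge5$ the mixing coefficients need not even be summable.

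**Example 3.2.** Take $p=1$, $q=0$ and $\psi(a,y)=\phi(a-y)$, where $\phi$ is odd and Lipschitz, for instance Huber's score. Suppose that $e=Y-m(x)$ has a symmetric density given $X=x$, and that the conditions of Theorem 2.2 hold. Then $Q=0$ and $\Sigma$ is diagonal. Maximizing $|Js|/H^2$ over the ellipse $\mathcal E$ gives
$$\limsup_{n\to\infty}\frac{nh_n^d\,|R_n|}{\log\log n}=\frac{\int K^2}{f(x)}\cdot\frac{\big(\mathbb E\phi(e)^2\ \mathbb E\phi'(e)^2\big)^{1/2}}{(\mathbb E\phi'(e))^2}\quad\text{almost surely,}$$
where the expectations are conditional on $X=x$.

**Remark:** At $\theta=\theta_0$, Theorem 2.1(iii) gives $R_n=O(n^\varepsilon/N_n+b_n^2)$ for every $\varepsilon>0$. We have not determined the logarithmic factor in that case. We also do not claim that $\log n$ in Theorem 2.1(i) is best possible when C8 fails.

## Appendix

Here $n$ is large, $\pi\asymp n^{-\bar\gamma}$, $N=n\pi$ and $\alpha(j)\le Cj^{-\theta}$. An *envelope* is a function $F\ge0$, possibly depending on $n$, such that $F_i=F(Z_i)$ satisfies
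$$\mathbb EF_1+\mathbb EF_1^r\le C\pi,\qquad\mathbb EF_1F_{1+j}\le C\pi^2\quad(j\ge1).\tag{A.1}$$
An *array* is a sequence $g=(g_i)_{i\le n}$ of real variables $g_i=g_i(Z_i)$ with $|g_i|\le F_i$. Put
$$\nu(g)=N^{-1/2}\sum_{i\le n}(g_i-\mathbb Eg_i),\qquad\|g\|_2^2=N^{-1}\sum_{i\le n}\mathbb Eg_i^2 .$$
For an interval $I$ of integers, $g1_I$ keeps only the terms with $i\in I\cap[1,n]$. Note that $\|g1_I\|_2^2\le C|I|/n$. Constants below do not depend on $n$ or on the arrays.

We use three standard inequalities.

- If two variables are bounded by one and their σ-fields have mixing coefficient $\alpha$, their covariance is at most $4\alpha$ in absolute value.
- Davydov's (1968) inequality bounds a covariance by $C\alpha^{1-2/r}$ times the product of the two $L^r$ norms. With (A.1) it gives
$$|\operatorname{cov}(g_i,g_{i+j})|\le C\min\{\pi^2,\ \pi^{2/r}j^{-\theta(1-2/r)}\}.\tag{A.2}$$
- If real variables $\xi_1,\dots,\xi_k$ depend on successive time intervals at distance at least $\ell$, then (Volkonskii & Rozanov, 1959)
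$$\Big|\mathbb Ee^{\mathrm iu\sum_j\xi_j}-\prod_j\mathbb Ee^{\mathrm iu\xi_j}\Big|\le16k\,\alpha(\ell).\tag{A.3}$$

The first lemma explains the two terms in $\theta_0$.

**Lemma A.1.** *Let $\theta>\theta_0$. There are $\lambda\in(1/(\theta+1),1)$, $\tau>0$ and $c_1>0$ with the following property. Put $L=\lfloor n^\lambda\rfloor$, $\Lambda=n^{\gamma-c_1}$, $\bar F_i=F_i1\{F_i\le n^\tau\}$ and $W_I=\sum_{i\in I}\bar F_i$. Then, for every array $g$ and every interval with $|I|\le L$,*

*(a) $n\mathbb E(F_1-\bar F_1)\le Cn^{\gamma-3c_1}$ and $L\pi=o(\Lambda)$;*

*(b) $\mathbb EW_I^21\{W_I>\Lambda\}\le Cn^{-3c_1}|I|\pi$;*

*(c) $\big|\operatorname{var}\nu(g1_I)-\|g1_I\|_2^2\big|\le Cn^{-3c_1}|I|/n$.*

*Proof.* We always take $\gamma/(r-1)<\tau<\gamma$, and choose $c_1$ last, sufficiently small. The first part of (a) follows from $\mathbb E(F_1-\bar F_1)\le C\pi n^{\tau(1-r)}$.

*Case 1: $\theta>2\gamma/\bar\gamma$.* Choose $1/(\theta+1)<\lambda<\bar\gamma$. Then $L\pi\le Cn^{-3c_1}$, which completes (a). Part (c) follows from the bound $C\pi^2$ on the covariances and on $(\mathbb Eg_i)^2$. If $W_I>\Lambda\ge2n^\tau$, then $\sum_I\bar F_i^2\le W_I^2/2$, and so $W_I^2\le2\sum_{i\ne j}\bar F_i\bar F_j$. The mean of the right side is at most $C|I|^2\pi^2$, which gives (b).

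*Case 2: $\theta_*<\theta\le2\gamma/\bar\gamma$.* Now $2\gamma\ge\theta/(\theta+1)$, so
$$\gamma-\frac\gamma{r-1}=\frac{2\gamma}{\theta_*}>\frac1{\theta+1}.$$
We can therefore choose $\lambda>1/(\theta+1)$ and $\tau$ with $\lambda+\tau<\gamma$. Then $W_I\le Ln^\tau\le\Lambda$, which gives (b) and completes (a). Splitting the sum of (A.2) over $j\ge1$ at $j=\pi^{-\theta_*/\theta}$ bounds it by $C\pi^{2-\theta_*/\theta}\le C\pi n^{-3c_1}$. This gives (c). □

**Lemma A.2.** *Let $\theta>\theta_0$. For every array $g$ and real $u$,*
$$\big|\mathbb Ee^{\mathrm iu\nu(g)}-e^{-u^2\|g\|_2^2/2}\big|\le Cn^{-c}(1+u^4).\tag{A.4}$$
*Consider a fixed number of arrays, with vector of sums $\boldsymbol\nu$ and Gram matrix $\Sigma'$. For a standard normal vector $\mathcal N$ and smooth, compactly supported $\varphi$,*
$$|\mathbb E\varphi(\boldsymbol\nu)-\mathbb E\varphi(\Sigma'^{1/2}\mathcal N)|\le Cn^{-c}\int|\hat\varphi(u)|(1+\|u\|^4)\,du.\tag{A.5}$$
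*There is $0<c_0\le\min\{c_1,1/2\}$ such that, for $z\ge1$ and $\sigma\ge\max\{\|g\|_2,n^{-c_0}\}$,*
$$\mathbb P\big(|\nu(g)|>\sigma(z+1)\big)\le2e^{-z^2/2}+Cn^{-c_0}.\tag{A.6}$$

*Proof.* Replacing $g_i$ by $g_i1\{F_i\le n^\tau\}$ changes $\nu(g)$ by $O(n^{-3c_1})$ in $L^1$, and changes $\|g\|_2^2$ by $O(n^{\tau(2-r)})$. So we may assume $|g_i|\le\bar F_i$.

Choose $\lambda'<\lambda$ with $\theta\lambda'>1-\lambda$. Following Bernstein's method, cut $[1,n]$ into alternating intervals of lengths $L$ and $L'=\lfloor n^{\lambda'}\rfloor$. Let $\xi_j$ be the values of $\nu(g1_I)$ on the long intervals $I_j$, and $\xi_j'$ those on the short ones. By (A.3), the characteristic function of each family factorizes up to an error $C(n/L)\alpha(L')\le Cn^{-c}$.

By Lemma A.1(c), $\sum_j\mathbb E\xi_j'^2\le CL'/L$. Hence
$$\mathbb E\big|e^{\mathrm iu\sum\xi_j'}-1\big|^2=2\,\mathrm{Re}\big(1-\mathbb Ee^{\mathrm iu\sum\xi_j'}\big)\le Cn^{-c}(1+u^2),$$
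and the short intervals can be discarded.

Let $v_j=\mathbb E\xi_j^2$. By Lemma A.1(c), $v_j\le CL/n$ and $\sum_jv_j=\|g\|_2^2+O(n^{-c})$. Also $|\xi_j|\le N^{-1/2}(W_{I_j}+\Lambda)$. Distinguishing whether $W_{I_j}>\Lambda$ and using Lemma A.1(b), we obtain
$$\sum_j\big|\mathbb Ee^{\mathrm iu\xi_j}-1+\tfrac12u^2v_j\big|\le\sum_j\mathbb E\min\{|u\xi_j|^3,u^2\xi_j^2\}\le C|u|^3n^{-c_1}+Cu^2n^{-3c_1}.$$
Moreover, $\sum_j|e^{-u^2v_j/2}-1+u^2v_j/2|\le Cu^4L/n$. Comparing the products factor by factor proves (A.4). Applying (A.4) to unit linear combinations and using Fourier inversion gives (A.5).

For $z\le\log n$, apply (A.5) to $\varphi(\cdot/\sigma)$, where $1_{[-z,z]}\le\varphi\le1_{[-z-1,z+1]}$ and the first six derivatives of $\varphi$ are bounded by absolute constants. The error is at most $Cn^{-c}(1+z)(1+\sigma^{-4})$, which is $O(n^{-c_0})$ for small $c_0$. For $z>\log n$, (A.6) follows by monotonicity. □

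The next lemma replaces the union bound. Its proof uses the min-hash identity of Broder (1997).

**Lemma A.3.** *Let $w,s$ be positive integers and $k=w2^s$. Let $\mathcal A_1,\dots,\mathcal A_k$ be random subsets of a finite set $\mathcal G$, determined by the observations in successive time intervals at distance at least $\ell$. If $\mathbb P(g\in\mathcal A_j)\le\delta$ for all $g$ and $j$, then*
$$\mathbb P\Big(\bigcap_j\mathcal A_j\ne\emptyset\Big)\le2^{s+1}|\mathcal G|^{1/s}\big(\delta^w+(w+4)\alpha(\ell)\big).$$

*Proof.* Intersect the sets in consecutive groups of $w$. This gives sets $\mathcal B_1,\dots,\mathcal B_{2^s}$ with $\mathbb P(g\in\mathcal B_j)\le\delta':=\delta^w+w\alpha(\ell)$. For a dyadic interval $T\subset\{1,\dots,2^s\}$, put $\mathcal B_T=\bigcap_{j\in T}\mathcal B_j$. Write $\mathrm{Jac}(\mathcal B,\mathcal B')=|\mathcal B\cap\mathcal B'|/|\mathcal B\cup\mathcal B'|$, with $0/0=0$.

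Suppose that the total intersection is nonempty. Then some dyadic $T$, with halves $T'$ and $T''$, satisfies
$$\max\{|\mathcal B_{T'}|,|\mathcal B_{T''}|\}\le|\mathcal G|^{1/s}|\mathcal B_T|.$$
Otherwise, passing $s$ times to the half with the larger set would produce a set with more than $|\mathcal G|$ elements. For this $T$,
$$\mathrm{Jac}(\mathcal B_{T'},\mathcal B_{T''})\ge\tfrac12|\mathcal G|^{-1/s}.\tag{A.7}$$

Now fix $T$. Given an ordering of $\mathcal G$ and a sign for each element, let $\mathrm{sg}(\mathcal B)$ be the sign of the first element of $\mathcal B$, with $\mathrm{sg}(\emptyset)=0$. The average of $\mathrm{sg}(\mathcal B)\,\mathrm{sg}(\mathcal B')$ over all orderings and signs is $\mathrm{Jac}(\mathcal B,\mathcal B')$.

For each ordering and choice of signs, the covariance of $\mathrm{sg}(\mathcal B_{T'})$ and $\mathrm{sg}(\mathcal B_{T''})$ is at most $4\alpha(\ell)$. Let $\tilde{\mathcal B}$ be an independent copy of $\mathcal B_{T''}$. Averaging gives
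$$\mathbb E\,\mathrm{Jac}(\mathcal B_{T'},\mathcal B_{T''})\le\mathbb E\,\mathrm{Jac}(\mathcal B_{T'},\tilde{\mathcal B})+4\alpha(\ell)\le\delta'+4\alpha(\ell).$$
The last step uses $\mathbb E|\mathcal B\cap\tilde{\mathcal B}|\le\delta'|\mathcal B|$ for each fixed $\mathcal B$. Apply Markov's inequality to (A.7), and sum over the fewer than $2^s$ choices of $T$. □

We iterate this lemma over scales. The idea that repeated exceedances are much rarer than a single one is familiar from Hoffmann-Jørgensen (1974).

**Lemma A.4.** *Fix $A,\eta>0$ and $\lambda\in(1/(\theta+1),1)$. Let $L=\lfloor n^\lambda\rfloor$, and call the intervals $((j-1)L,jL]$ leaves. Let $\mathcal G$ be a class of at most $n^A$ arrays. Suppose that $y>0$ satisfies*
$$\mathbb P\big(|\nu(g1_I)|>y(|I|/n)^\eta\big)\le Cn^{-c}\quad\text{for all }g\in\mathcal G\text{ and }L\le|I|\le n,\tag{A.8}$$
$$\mathbb P\Big(\max_{g\in\mathcal G}\ \max_{I\text{ leaf}}|\nu(g1_I)|>yn^{-\eta}\Big)\le Cn^{-c}.\tag{A.9}$$
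*Then $\mathbb P(\max_{\mathcal G}|\nu(g)|>C'y)\le C'n^{-c'}$ for some constants $c',C'>0$.*

*Proof.* Since $\lambda(1+\theta)>1$, we can fix $w$ and then $s$ so large that
$$n^{A/s}\big(n^{1-wc}+nL^{-1-\theta}\big)=O(n^{-c'})\tag{A.10}$$
for some $c'\in(0,c]$. Let $k=w2^s$, and fix an integer $B\ge(4k)^{1/\eta}$.

Let $j_*$ be the least integer with $LB^{j_*}\ge n$. Divide $(0,LB^{j_*}]$ repeatedly into $B$ equal children. The intervals at level $j$ have length $L_j=LB^{j_*-j}\le nB^{1-j}$. Call an interval $I$ at level $j\ge1$ *bad for $g$* if the event in (A.8) occurs.

Suppose that an interval has at least $2k$ children that are bad for the same $g$. Then $k$ of them have positions of the same parity, so they are at distance at least their common length. Apply Lemma A.3 to the sets $\{g:I\text{ is bad for }g\}$. There are at most $n/L_j$ parents at level $j-1$, and at most $B^k$ choices of children for each. The probability that this happens anywhere is therefore at most
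$$C\sum_{j=1}^{j_*}\frac n{L_j}\,n^{A/s}\big(n^{-wc}+L_j^{-\theta}\big)=O(n^{-c'}),$$
by (A.10).

Exclude this event and the event in (A.9). For a given $g$, split the root, and keep splitting bad intervals until the leaves are reached. At most $(2k)^j$ bad intervals are met at level $j$. A good interval at level $j$ contributes at most $y(4k)^{1-j}$. Hence
$$|\nu(g)|\le\sum_{j\ge1}B(2k)^{j-1}y(4k)^{1-j}+(2k)^{j_*}yn^{-\eta}\le(2B+B^\eta)y,$$
because $(2k)^{j_*}\le B^{\eta j_*}\le(Bn)^\eta$. □

**Lemma A.5.** *Fix $A\ge1$. Let $\mathcal G$ be a class of at most $n^A$ arrays with a common envelope, and put $\nu^*=\max_{\mathcal G}|\nu(g)|$.*

*(a) For every $\theta>0$ and $\varepsilon>0$, $\ \mathbb P(\nu^*>n^{\kappa/2+\varepsilon})\le Cn^{-c}$.*

*(b) If $\theta>\theta_0$ and $\sigma\ge\max\{n^{-c_0},\max_{\mathcal G}\|g\|_2\}$, then $\mathbb P(\nu^*>C\sqrt{\sigma\log n})\le Cn^{-c}$.*

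*(c) Let $\theta>\theta_0$. Suppose that for each $\varepsilon\in(0,1]$, $\mathcal G$ contains an $\varepsilon$-net for $\|\cdot\|_2$ of size at most $(\varepsilon^{-1}\log n)^A$. If $\max_{\mathcal G}\|g\|_2\le\sigma$ for a fixed $\sigma>0$, then for $n\ge n_0(\sigma)$,*
$$\mathbb P\big(\nu^*>C\sigma\sqrt{\log\log n}\big)\le(\log n)^{-2},$$
*where $C$ does not depend on $\sigma$.*

*Proof.* (a) Let $\lambda_*=1/(\theta+1)$ and $L=\lfloor n^{\lambda_*+\eta}\rfloor$, where $0<\eta<\min\{\varepsilon/3,1-\lambda_*\}$. For $j=n^\lambda\le L$, the right side of (A.2) is at most
$$C\pi j^{-1}n^{\Gamma(\lambda)}\le C\pi j^{-1}n^{\kappa+\eta},$$
since the slope of $\Gamma$ is at most one. Thus, for every array $g$, including $g=F$,
$$\operatorname{var}\nu(g1_I)\le Cn^{\kappa+2\eta}|I|/n\qquad(|I|\le L).\tag{A.11}$$

Put $y'=n^{\kappa/2+2\eta}$. For any interval $I$, split $\nu(g1_I)$ into its parts on the odd and on the even leaves. By (A.3) and (A.11), each part $\xi$ satisfies
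$$\mathbb P(|\xi|>2y')\le\int_{-1}^1\big(1-\mathbb Ee^{\mathrm iu\xi/y'}\big)du\le Cn^{-2\eta}+CnL^{-1-\theta}.$$
This gives (A.8) with $y=4y'n^\eta$.

On a leaf, $|\nu(g1_I)|\le|\nu(F1_I)|+CL\pi/\sqrt N$. By (A.11) and Chebyshev's inequality, the first term is at most $y'$ on all leaves, except with probability $Cn^{-2\eta}$. For the second term,
$$(L\pi)^2/N\le Cn^{\lambda_*-\bar\gamma-\lambda_*\theta+2\eta}\le Cn^{\Gamma(\lambda_*)+2\eta}=o(y'^2).$$
This gives (A.9), and Lemma A.4 applies.

(b) Take $L$ from Lemma A.1, $\eta=c_0/2\le1/4$, and $y=C\sqrt{\sigma\log n}$ with $C$ large. Since $\|g1_I\|_2\le\min\{\sigma,C(|I|/n)^{1/2}\}$, we have
$$\max\{\|g1_I\|_2,n^{-c_0}\}\le C\sigma^{1/2}(|I|/n)^\eta\qquad(1\le|I|\le n).$$
So (A.6) with $z=\sqrt{\log n}$ gives (A.8).

By Lemma A.1(a), (b) and Markov's inequality, except with probability $Cn^{-c_1}$ we have $\sum_{i\le n}(F_i-\bar F_i)\le\Lambda$, and $W_I\le\Lambda$ on every leaf meeting $[1,n]$. Then every leaf satisfies
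$$|\nu(g1_I)|\le3\Lambda/\sqrt N\le Cn^{-c_1}\le yn^{-\eta}.$$
This gives (A.9), and Lemma A.4 applies.

(c) Let $\varepsilon_j=2^{-j}\min\{\sigma,1\}$ and $c_2=c_0/(8A)$. Let $j_*$ be the first $j$ with $\varepsilon_j\le n^{-c_2}$. Write $g^{(j)}$ for a point of the $\varepsilon_j$-net nearest to $g$, and put $g^{(-1)}=0$. Differences of arrays have the envelope $2F$.

For $0\le j\le j_*$, the links $g^{(j)}-g^{(j-1)}$ have norm at most $3\sigma2^{-j}$. Their number is at most $M_j=(\varepsilon_j^{-1}\log n)^{2A}\le n^{c_0/2}$. Apply (A.6) to each link, with scale $3\sigma2^{-j}$ and
$$z_j^2=2\log M_j+2j+6\log\log n .$$
The total exceptional probability is at most $C(\log n)^{-3}+Cn^{-c_0/2}\log n$. For $n\ge n_0(\sigma)$, the thresholds add up to at most $C\sigma\sqrt{\log\log n}$.

The residuals $g-g^{(j_*)}$ form a class of at most $n^A$ arrays of norm at most $n^{-c_2}$. By (b), their sums are uniformly $o(1)$, except with probability $Cn^{-c}$. □
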